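# Escaping the ghost penalty: Diminishing stepsizes and boundedness of iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With diminishing stepsizes, the penalty-free SQP method of Facchinei, Kungurtsev, Lampariello and Scutari either has a generalized stationary limit point or is unbounded. We determine the nonincreasing stepsizes for which a coercive constraint violation excludes the second outcome. For data definable in an o-minimal structure, they are exactly those that fall infinitely often below each positive definable function of their partial sums. The same condition is necessary and sufficient for a convergence theorem that assumes neither boundedness nor a constraint qualification. For stepsizes $\nu^{-a}$, the exact range is $a\ge 1/2$ for convex polynomial constraints, $a>1/2$ for constraints with Lipschitz gradients, and $a=1$ for semialgebraic data. For every $a<1$ the method can diverge while minimizing a strongly convex quadratic over a semialgebraic convex body.

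*MSC:* 90C30, 65K05, 14P10.

## 1. Introduction

We study the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x\in K. \tag{P}$$

Here $K\subseteq\mathbb R^n$ is nonempty, closed and convex. The functions $f,g_1,\dots,g_m$ are $C^{1,1}$, meaning that their gradients exist and are locally Lipschitz near $K$. The constraint violation is $v(x)=\max_i g_i(x)_+$.

Facchinei, Kungurtsev, Lampariello and Scutari [5] proposed a method for (P) that never evaluates the penalty $W(x;\varepsilon)=f(x)+v(x)/\varepsilon$, although its analysis rests on this "ghost". With the classical quadratic and linear models, the search direction $d(x)$ solves

$$\min_d\ \nabla f(x)^Td+\tfrac12\|d\|^2\quad\text{s.t.}\quad g_i(x)+\nabla g_i(x)^Td\le\kappa(x)\ \ \forall i,\quad \|d\|_\infty\le\beta,\quad d\in K-x. \tag{1}$$

The relaxation, which goes back to Burke [3], is

$$\kappa(x)=(1-\lambda)v(x)+\lambda\min_{u\in U(x)}\max_i\big(g_i(x)+\nabla g_i(x)^Tu\big)_+ ,$$

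where $U(x)=\{u\in K-x:\|u\|_\infty\le\rho\}$. Throughout, $\lambda\in(0,1)$ and $0<\rho<\beta$ are arbitrary and fixed. The diminishing stepsize method (DSM) is

$$x^{\nu+1}=x^\nu+\gamma_\nu d(x^\nu),\qquad x^0\in K.$$

We omit its stopping test, and we always assume

$$1\ge\gamma_0\ge\gamma_1\ge\dots>0,\qquad\gamma_\nu\to0,\qquad t_\nu:=\sum_{j<\nu}\gamma_j\to\infty. \tag{2}$$

By [5, Theorem 1], the iterates are unbounded or have a generalized stationary limit point. Section 6 of [5] reads unboundedness as a sign that the problem offers nothing to converge to. It rules unboundedness out for the DSM when $K$ is bounded, and in several settings where the models majorize the constraints.

Its only other criterion for the DSM, item 4, requires a coercive $v$, a constraint qualification, and stepsizes below a threshold that depends on the level set containing $x^0$. Diminishing stepsizes eventually pass below each such threshold, but by then the iterates may have reached a higher level. We therefore ask:

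*For which stepsizes does coercivity of the violation keep the DSM bounded from every starting point?*

Our main contributions are

(a) a necessary and sufficient condition on the stepsizes, for each o-minimal structure, which also characterizes when the DSM has a convergence guarantee with no boundedness assumption;

(b) exact thresholds for constraints with Lipschitz gradients and for convex polynomial constraints.

For semialgebraic data, the condition in (a) is $\liminf_\nu\log t_\nu/\log\nu=0$. It holds for $1/\nu$ and fails for $\nu^{-0.99}$. It is already necessary for convex problems in the plane with a compact feasible set and a Slater point, on which every ghost penalty is convex and coercive. As a consequence, no sequence (2) gives polynomial iteration complexity on all convex semialgebraic problems. The results in (b) show, in particular, that square summability is necessary for the Lipschitz class, although the method is deterministic.

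The closest earlier results are the following. SQP methods were analyzed without assuming bounded iterates by Solodov [15] and by Bolte and Pauwels [2], but those methods enforce descent of a merit function. In unconstrained convex optimization, the normalized subgradient method is bounded under (2) whenever the solution set is nonempty and bounded [14]. Josz and Lai [7] prove boundedness of first-order methods on coercive tame functions, for stepsizes below a threshold that depends on the initial set. Patel and Berahas [12] fit a nonconvex function to a given stepsize sequence so that gradient descent diverges. Lai and Song [9] use stepsizes of order $1/\nu$ in polynomially bounded structures to prove convergence of subgradient sequences that are assumed bounded. We know of no earlier necessary condition for boundedness of the DSM.

Section 2 introduces the stationarity measure and the stepsize condition, and Section 3 collects properties of (1). Section 4 proves the positive results and Section 5 constructs divergent runs. Section 6 combines the two.

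## 2. Generalized Stationary Points and Small Stepsizes

As in [5], a point of $K$ is *generalized stationary* if it is a KKT point, a Fritz John point, or an infeasible stationary point of $v$ on $K$. We measure this with an optimality function of the type used in [13]:

$$\chi(x)=v(x)-\min_{u\in U(x)}\max\Big\{\nabla f(x)^Tu,\ \max_i\big(g_i(x)+\nabla g_i(x)^Tu\big)\Big\}.$$

At $u=0$ the maximum equals $v(x)$, so $\chi\ge0$. Equality holds exactly when a convex combination of the active gradients lies in $-N_K(x)$, and $\nabla f$ is active exactly when $v(x)=0$. Hence the zeros of $\chi$ are the generalized stationary points. The function $\chi$ is continuous on $K$ because $U$ is [5, Section 3.2].

Fix an o-minimal structure $\mathcal S$ on the real field. Examples are the semialgebraic sets and the structure $\mathbb R_{\exp}$ generated by the exponential. We call (P) *definable* if $f$, $g$ and $K$ are. We use these standard facts [4]:

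- Objects described by first-order formulas in definable data are definable.
- An infinite definable subset of $\mathbb R$ contains an interval.
- A definable function of one variable is piecewise $C^2$ and monotone, with finitely many pieces.
- A definable family of nonempty sets has a definable selection.

**Definition 1.** The stepsizes are *$\mathcal S$-small* if, for every definable $\psi:[0,\infty)\to(0,\infty)$, we have $\gamma_\nu<\psi(t_\nu)$ for infinitely many $\nu$.

**Lemma 1.** *If $\mathcal S$ is polynomially bounded, as the semialgebraic structure is, the stepsizes are $\mathcal S$-small if and only if $\liminf_\nu\log t_\nu/\log\nu=0$.*

*Proof.* A positive definable function eventually exceeds some power $t^{-N}$. So smallness fails exactly when

$$\gamma_\nu\ge t_\nu^{-N}\quad\text{for some }N>0\text{ and all large }\nu. \tag{3}$$

If (3) holds, then $t_{\nu+1}^{N+1}\ge t_\nu^{N+1}+1$ for large $\nu$, so the lower limit is positive.

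Conversely, let $t_\nu\ge\nu^{1/N}$ for large $\nu$, and put $j=\lceil(2t_\nu)^N\rceil>\nu$. Then $t_j\ge2t_\nu$, so $j\gamma_\nu\ge t_j-t_\nu\ge t_\nu$. This gives (3). ∎

The stepsizes $1/(\nu+1)$ satisfy $\gamma_\nu\ge e^{-t_\nu}$. A structure that is not polynomially bounded defines the exponential [11]. So these stepsizes are $\mathcal S$-small precisely when $\mathcal S$ is polynomially bounded.

**Definition 2.** A *width* is a convex nonincreasing $C^{1,1}$ function $w:\mathbb R\to(0,\infty)$ such that $w(ct_\nu)/\gamma_\nu\to0$ for every $c>0$.

A width and its derivative tend to zero at $+\infty$.

**Lemma 2.** *A width always exists. If the stepsizes are not $\mathcal S$-small, a definable width exists.*

*Proof.* In general, take

$$w(s)=\sum_j2^{-j}\gamma_j(1+t_j)^{-2}\big(\sqrt{t_j}-s\big)_+^3 .$$

This function is positive, convex, nonincreasing and $C^2$. It satisfies $w(s)\le2^{-\nu}\gamma_\nu$ for $s\ge\sqrt{t_\nu}$.

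Now let $\gamma_\nu\ge\psi(t_\nu)$ for large $\nu$, with $\psi$ positive and definable. Then $\psi$ eventually decreases to zero. On some half-line, $w(s)=\psi(s^2)/s$ is $C^2$, decreases to zero, and is convex or concave. Being positive, it must be convex. Continue it affinely to the left. For large $\nu$ we have $w(ct_\nu)\le\gamma_\nu/(ct_\nu)$. ∎

## 3. Direction Finding Subproblem

Put $r=\lambda\rho<\beta$, $b=\sqrt n\,\beta$ and $\theta=v-\kappa$. Then $\|x^\nu-x^0\|\le bt_\nu$.

We take three facts from [5, Section 3.2]. Problem (1) is always feasible. The function $\theta$ is nonnegative and continuous on $K$. The map $d$ is continuous on $K$ if the extended Mangasarian-Fromovitz constraint qualification (eMFCQ) holds there. For $m=1$, the eMFCQ says that each $x\in K$ with $g(x)\ge0$ admits $\tilde x\in K$ with $\nabla g(x)^T(\tilde x-x)<0$.

For $\gamma\in(0,1]$ we have $g_i+\gamma\nabla g_i^Td\le(1-\gamma)v+\gamma\kappa$. Hence, as in [5],

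$$v(x+\gamma d(x))\le v(x)-\gamma\theta(x)+\tfrac12Lb^2\gamma^2, \tag{4}$$

where $L$ is a Lipschitz constant of the $\nabla g_i$ along the step.

**Lemma 3.** *For each $\delta>0$ there is $\eta\in(0,\delta/2]$ with the following property. If $\chi(x)\ge\delta$, then $\theta(x)\ge\lambda\min\{v(x),\eta\}$. If also $v(x)\le\eta$, then $\nabla f(x)^Td(x)\le-\eta/2$.*

*Proof.* Take $u\in U(x)$ such that $\nabla f^Tu$ and all $g_i+\nabla g_i^Tu$ are at most $v-\delta$. This gives $\theta\ge\lambda\min\{v,\delta\}$.

Let $\alpha=\min\{1,\delta/(2n\rho^2)\}$ and $\eta=\alpha\delta/2$. If $v\le\eta$, then $g_i+\alpha\nabla g_i^Tu\le v-\alpha\delta\le0$, so $\alpha u$ is feasible for (1). Therefore

$$\nabla f^Td\le\alpha\nabla f^Tu+\tfrac12\alpha^2n\rho^2\le-\alpha\delta/4=-\eta/2. \qquad ∎$$

The next lemma lets us begin a construction at any iteration.

**Lemma 4.** *Let the eMFCQ hold on $K$. The map $F_\nu:x^0\mapsto x^\nu$ is continuous. Its range contains every $\bar x$ for which the closed ball of radius $bt_\nu$ about $\bar x$ lies in $K$.*

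*Proof.* Continuity follows from that of $d$. The map $x\mapsto\bar x+x-F_\nu(x)$ sends the ball into itself, so it has a fixed point by Brouwer's theorem. ∎

## 4. Boundedness of DSMs

**Theorem 1.** *Let (P) be definable and the stepsizes $\mathcal S$-small. For every $x^0\in K$:*

*(i) if $v$ is coercive on $K$, then $\{x^\nu\}$ is bounded;*

*(ii) in any case, there is a subsequence along which either $\chi(x^\nu)\to0$, or $v(x^\nu)\to0$ and $f(x^\nu)\to-\infty$.*

*Proof.* (i) We first show that $\{v(x):x\in K,\ \theta(x)=0\}$ is finite, by an argument like that of [1, Theorem 3.1]. Otherwise there is a $C^1$ curve $x(\ell)\in K$, defined on an interval of positive numbers, with $v(x(\ell))=\ell$ and $\theta(x(\ell))=0$. For small $h>0$, the vector $x(\ell-h)-x(\ell)$ belongs to $U(x(\ell))$. Its linearized violation is $\ell-h+O(h^2)<\ell$, which contradicts $\theta(x(\ell))=0$.

Choose $\ell_0\ge v(x^0)$ such that $\theta>0$ wherever $v\ge\ell_0-1$. For $\ell\ge\ell_0$, the set $S_\ell=\{x\in K:v(x)\le\ell\}$ is compact, and $\theta$ is bounded away from zero on the part of it where $v\ge\ell-1$. Apply (4) separately on this part and on the rest of $S_\ell$, as in [5, Section 6]. It follows that $x\mapsto x+\gamma d(x)$ maps $S_\ell$ into itself for all small $\gamma$.

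Let $\Gamma(\ell)>0$ be the supremum of the $\bar\gamma\le1$ such that this holds for all $\gamma\le\bar\gamma$. Let

$$\Lambda(t)=\max\big\{\ell_0,\ \max\{v(x):x\in K,\ \|x-x^0\|\le bt\}\big\}.$$

Both functions are definable, so $\gamma_\nu<\Gamma(\Lambda(t_\nu))$ for some $\nu$. Since $x^\nu\in S_{\Lambda(t_\nu)}$ and the stepsizes do not increase, all later iterates stay in this set.

(ii) Suppose not. Then there are $\delta>0$ and $\nu_0$ such that, for $\nu\ge\nu_0$,

$$\chi(x^\nu)\ge\delta,\qquad\text{and}\qquad v(x^\nu)\le\delta\ \Rightarrow\ f(x^\nu)\ge-1/\delta. \tag{5}$$

Take $\eta$ from Lemma 3. Let $M(t)\ge1$ be the least number such that, on $\{x\in K:\|x-x^0\|\le bt\}$, we have $v,f\le M(t)$ and all gradients are $2M(t)/b^2$-Lipschitz. Define

$$T_1=t+\frac{2M(t)}{\lambda\eta},\qquad T_2=T_1+\frac{4(M(T_1)+1/\delta)}{\eta},\qquad\psi(t)=\frac{\lambda\eta}{4M(T_2+1)}.$$

The function $\psi$ is definable. Choose $\nu\ge\nu_0$ with $\gamma_\nu<\psi(t_\nu)$, and set $t=t_\nu$.

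For $j\ge\nu$ with $t_j\le T_2$, the second-order errors in (4) and in the descent lemma for $f$ are at most $\gamma_j\lambda\eta/4$. Lemma 3 then gives

$$v(x^j)>\eta\ \Rightarrow\ v(x^{j+1})\le v(x^j)-\gamma_j\lambda\eta/2,$$

$$v(x^j)\le\eta\ \Rightarrow\ v(x^{j+1})\le\eta\ \text{ and }\ f(x^{j+1})\le f(x^j)-\gamma_j\eta/4.$$

Since $v\ge0$, the first line yields an index $j\ge\nu$ with $t_j\le T_1$ and $v(x^j)\le\eta$. There $f(x^j)\le M(T_1)$. By the second line, the first index with $t_j>T_2$ has $v(x^j)\le\eta$ and $f(x^j)<-1/\delta$. This contradicts (5). ∎

Together, (i) and (ii) give a generalized stationary limit point whenever $v$ is coercive. Two classes of constraints tolerate larger stepsizes, with no definability assumption on $f$ or $K$.

**Theorem 2.** *Let $v$ be coercive on $K$. The DSM is bounded from every starting point if either*

*(i) $\nabla g$ is Lipschitz on $K$ and $\sum\gamma_\nu^2<\infty$, or*

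*(ii) the $g_i$ are convex polynomials of degree at most $k$, where $k\ge2$, and $\gamma_\nu t_\nu^{1-2/k}\to0$.*

*Proof.* Part (i) follows by summing (4).

For (ii), assume $0\in K$. Below, $C$ denotes constants independent of $x$. By convexity and coercivity, there are $c>0$ and $R\ge\rho$ such that

$$v(x)\ge\max\{1,\ 2v(0),\ c\|x\|\}\qquad\text{for }x\in K,\ \|x\|\ge R.$$

Fix such an $x$ and write $v=v(x)$. The vector $u=-\rho x/\|x\|$ lies in $U(x)$. Its linearized violation is at most $v(x+u)\le v-\rho v/(2\|x\|)$. Thus $\theta(x)\ge rv/(2\|x\|)$.

Let $p$ be $g_i$ minus its linearization at $0$. Then $p\ge0$, $p(0)=0$ and $p(x)\le Cv$. The polynomial $s\mapsto p(sx)$ lies between $0$ and $p(x)$ on $[0,1]$. By equivalence of norms on polynomials of degree at most $k$, we get $p(2x)\le Cv$. With $T=bv^{1/k}$, convexity gives

$$0\le p(x+h)\le\tfrac12p(2x)+\tfrac12p(2h)\le Cv\qquad\text{for }\|h\|\le T.$$

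Equivalence of norms, applied to $h\mapsto p(x+Th)$, now yields $\|\nabla^2g_i\|\le Cv^{1-2/k}$ within distance $b$ of $x$. By (4),

$$v(x+\gamma d(x))\le v-\frac{\gamma v}{\|x\|}\Big(\frac r2-C\gamma\|x\|^{1-2/k}\Big).$$

Since $\|x^\nu\|\le\|x^0\|+bt_\nu$, the bracket is positive for large $\nu$. From then on, $v$ can increase only on steps that start in the ball of radius $R$. Hence $v(x^\nu)$ is bounded, and so is $x^\nu$. ∎

## 5. Divergence of DSMs

We call (P) *regular* if $m=1$, $g$ is coercive and negative somewhere on $K$, and the eMFCQ holds on $K$. The last condition follows from the others if $g$ is convex, or if $K=\mathbb R^n$ and $g<0$ at all its critical points. A run *escapes* if $\|x^\nu\|\to\infty$. On a regular problem, generalized stationary points are KKT points and have $d=0$, so an escaping run never meets one.

The examples share one mechanism. The graph of $g$ has a valley whose floor rises and whose width shrinks faster than the stepsizes. The iterates jump between its walls. Every step decreases the linearized violation, yet the net motion is up the valley.

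If $m=1$, $K=\mathbb R^n$ and $g(x)>0$, the linearized constraint in (1) reads

$$\nabla g(x)^Td\le-\lambda\min\{g(x),\ \rho\|\nabla g(x)\|_1\}. \tag{6}$$

### 5.1. Problems in the plane

**Theorem 3.** *There is a regular problem with $K=\mathbb R^2$ and a linear objective that has an escaping run. The constraint can be taken*

*(i) convex, and also definable if the stepsizes are not $\mathcal S$-small;*

*(ii) with Lipschitz gradient, if $\sum\gamma_\nu^2=\infty$;*

*(iii) polynomial, if (3) holds.*

Write $x=(s,y)$. Put $\sigma=\frac14\min\{r,\beta-r\}$, $A=\max\{2\beta,r^2/\sigma\}$ and $f=-As$.

For $p\ne0$, let $\Delta(p)$ be the projection of $(A,0)$ on $\{d:\|d\|_\infty\le\beta,\ p^Td\le-r\|p\|_1\}$. By (6), $d=\Delta(\nabla g)$ wherever $g\ge\rho\|\nabla g\|_1>0$. The map $\Delta$ is invariant under positive scaling, and it is continuous because $r<\beta$. Moreover,

$$\Delta(0,1)=(\beta,-r),\qquad\Delta(1,\pm1)=(\beta-2r,\mp\beta),\qquad\Delta_1(p)\ge-r-\sigma. \tag{7}$$

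For the second identity, the multipliers of the half-plane and of the active bound are $A-\beta+2r$ and $A-2\beta+2r$, both positive. For the inequality, comparison with the feasible point $-r\operatorname{sign}p$ gives $-A\Delta_1\le Ar+r^2$.

Fix $\tau_0\in(0,1)$ such that $\|\Delta(\tau,1)-(\beta,-r)\|_\infty\le\sigma$ for $0\le\tau\le\tau_0$.

**Lemma 5.** *Consider a regular problem on $\mathbb R^2$ with objective $-As$. Suppose that, for all large $\nu$, the following hold whenever $s\ge\sigma t_\nu$ and $|y|\le\beta\gamma_\nu$:*

*(H1) $g\ge\rho\|\nabla g\|_1$ and $\partial_sg>0$;*

*(H2) $\partial_sg\le\tau_0\operatorname{sign}(y)\,\partial_yg$ if $|y|\ge\sigma\gamma_\nu$.*

*Then some run escapes.*

*Proof.* We use a shooting argument with the half-strips

$$Z_\nu=\{|y|\le\sigma\gamma_\nu,\ s\ge\sigma t_\nu+\beta\gamma_\nu\},\qquad Y_\nu=\{|y-r\gamma_\nu|\le2\sigma\gamma_\nu,\ s\ge\sigma t_\nu+2\sigma\gamma_\nu\}.$$

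A path *crosses* a half-strip if it lies in it and joins its two horizontal sides.

Let $\nu$ be large and let a path cross $Z_\nu$. By (H1) and (H2), the ratio $\partial_yg/\partial_sg$ takes both values $1$ and $-1$ along the path. By (7), step $\nu$ sends the corresponding points to heights $y<0$ and $y\ge(\beta-\sigma)\gamma_\nu\ge(r+2\sigma)\gamma_{\nu+1}$. The whole image satisfies

$$s\ge\sigma t_\nu+(\beta-r-\sigma)\gamma_\nu\ge\sigma t_{\nu+1}+2\sigma\gamma_{\nu+1}.$$

So a subpath of the image crosses $Y_{\nu+1}$.

On $Y_{\nu+1}$, (H1) and (H2) give $\|d-(\beta,-r)\|_\infty\le\sigma$. Step $\nu+1$ therefore sends the two sides to $y\le-\sigma\gamma_{\nu+1}$ and $y\ge\sigma\gamma_{\nu+1}$. All image points have $s\ge\sigma t_{\nu+2}+\beta\gamma_{\nu+1}$. So a subpath of the image crosses $Z_{\nu+2}$.

Repeating this gives nested compact parameter intervals on the initial path. A common point is a choice of $x^\nu$ with $x^{\nu+2j}\in Z_{\nu+2j}$ for all $j$. Lemma 4 supplies $x^0$. ∎

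*Proof of Theorem 3.* (i) Take a width $w$ from Lemma 2. With $q(y)=y^2$ and $\tau=\tau_0/2$, set

$$h(s,y)=\sqrt{q(y)+w(s)^2}+\tau\sqrt{1+s^2},\qquad g=h^2-h(0,0)^2-1. \tag{8}$$

Since $w$ is positive and convex, so is $h$. Hence $g$ is convex and coercive, with $g(0)=-1$.

For large $s$, the gradient of $h$ is bounded and $0<\partial_sh\le\tau$, which gives (H1). If $|y|\ge w(s)$, then $\operatorname{sign}(y)\,\partial_yh\ge1/2$. Since $w(\sigma t_\nu)\le\sigma\gamma_\nu$ for large $\nu$, (H2) follows.

(ii) Take $g=y^2+\phi(s)-1$, where $\phi$ is even and $\phi(0)=0$. On $[0,\infty)$, let $\phi'$ be the piecewise linear interpolant of

$$\phi'(0)=0,\qquad \phi'(\sigma t_\nu)=\tau_0\sigma\gamma_\nu\quad(\nu\ge1).$$

Then $\phi'$ is $\tau_0$-Lipschitz, and its integral is at least $\tau_0\sigma^2\sum_{\nu\ge1}\gamma_\nu\gamma_{\nu+1}=\infty$. So $g$ is coercive, and its only critical point is the origin. Condition (H1) holds because $\nabla g$ is bounded on the strip. Condition (H2) holds because $\phi'(s)\le\tau_0\sigma\gamma_\nu$ for $s\ge\sigma t_\nu$.

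(iii) Here the other branch of (6) is active, so we argue directly. Take an integer $p>1+N/2$ and

$$f=-\beta s/2,\qquad g=s^2+(1+s^{2p})y^2-1 .$$

This problem is regular. At iteration $\nu$, put $\omega=s^{p-1}\sqrt{\gamma_\nu}$ and $Y=\omega y/\gamma_\nu$. Consider the two bands

$$s\ge\beta t_\nu/4,\qquad\lambda/4\le\pm Y\le1.$$

As $\nu\to\infty$, uniformly on these bands, we have $\omega\to\infty$ by (3), and

$$g\sim s^2,\qquad\partial_sg\sim2s,\qquad\partial_yg\sim2s^2\omega Y.$$

Thus (6) is $\nabla g^Td\le-\lambda g$. The projection of $(\beta/2,0)$ on this half-plane has $d_s=\beta/2+o(1)$ and $d_y\sim-\lambda/(2\omega Y)$. It lies inside the box, so it solves (1). The next point satisfies $s^+\ge\beta t_{\nu+1}/4$ and

$$Y^+=\Big(\frac{s^+}{s}\Big)^{p-1}\sqrt{\frac{\gamma_\nu}{\gamma_{\nu+1}}}\ \Big(Y-\frac{\lambda}{2Y}+o(1)\Big).$$

The factor before the last bracket is at least one. Hence $Y^+>0$ at $Y=1$, and $Y^+<-1$ at $Y=\lambda/4$. By symmetry, the image of a path crossing either band contains a path crossing the opposite band at iteration $\nu+1$. We conclude as in Lemma 5. ∎

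In (i) and (iii), $g$ grows at least quadratically, so $W(x^\nu;\varepsilon)\to+\infty$ for every $\varepsilon>0$. For $\gamma_\nu=\gamma_0/\sqrt{\nu+1}$, the constraint $s^2+(1+s^4)y^2\le1$ works however small $\gamma_0$ is.

### 5.2. Strongly convex objectives

So far the objective decreases along the valley. We next make both $f$ and $v$ tend to $+\infty$. The bound $\|d\|_\infty\le\beta$ turns part of the step into sign descent, whose failure on nonsmooth convex functions is known from [8].

**Theorem 4.** *Let $\gamma_\nu-\gamma_{\nu+1}$ be nonincreasing. There is a regular problem with $K=\mathbb R^4$, a strongly convex quadratic objective and a convex constraint that has an escaping run. It can be taken definable if the stepsizes are not $\mathcal S$-small.*

*Proof.* For $w>0$ let

$$\operatorname{mx}_w(a,a')=\max\{a,a'\}+\frac{(w-|a-a'|)_+^2}{4w}.$$

This is $(a+a')/2$ plus the perspective of a Huber function of $a-a'$. It is convex, $C^{1,1}$ and nondecreasing in $(a,a',w)$.

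Write $x=(s,y_0,y_1,y_2)$, with indices modulo 3. Take a width $w$ from Lemma 2 and put

$$M=\operatorname{mx}_{w(s)}\big(\operatorname{mx}_{w(s)}(y_0,y_1),\,y_2\big).$$

The function $M$ is convex. It equals $y_j$ wherever $y_j$ exceeds the other two coordinates by more than $2w(s)$.

Define $c,\eta>0$ by $\eta=r-5c(\beta-r)=c\beta/6$. With $\mathbf 1=(1,1,1)$, set

$$h=-s+c(4M-\mathbf 1^Ty),\qquad g=\operatorname{mx}_1\Big(h,\ \frac{\eta}{4\beta}\sqrt{1+\|x\|^2}\Big)-C,$$

$$f=\frac{s^2}2+\frac12\Big\|y-\frac{2s}{c}\mathbf 1\Big\|^2,$$

where $C$ makes $g(0)=-1$. This problem is convex and regular.

Let $G_\nu=\sum_{l\ge0}(\gamma_{\nu+3l}-\gamma_{\nu+3l+1})$. Then $G_\nu+G_{\nu+1}+G_{\nu+2}=\gamma_\nu$, and $G_\nu\ge\gamma_\nu/3$ by hypothesis. Define points $x^\nu=(s^\nu,y^\nu)$ by

$$s^\nu=\eta t_\nu,\qquad\mathbf 1^Ty^\nu=\beta t_\nu,\qquad y^\nu_\nu-y^\nu_{\nu+1}=2\beta G_\nu,\qquad y^\nu_{\nu+1}-y^\nu_{\nu+2}=2\beta G_{\nu+1}.$$

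With $e_j$ the unit vectors of $\mathbb R^3$, they satisfy

$$x^{\nu+1}=x^\nu+\gamma_\nu d^\nu,\qquad d^\nu=\big(\eta,\ \beta(\mathbf 1-2e_\nu)\big).$$

By Lemma 4, it remains to show that $d(x^\nu)=d^\nu$ for large $\nu$.

We have $y^\nu=\frac13\beta t_\nu\mathbf 1+o(1)$. Hence $h(x^\nu)=\eta t_\nu+o(1)$ and $\nabla f(x^\nu)=(s^\nu,0)+o(1)$. For large $\nu$ we also have $\|x^\nu\|\le2\beta t_\nu$ and $\beta G_\nu>w(s^\nu)$. So, near $x^\nu$, the function $g=h-C$ is affine, with gradient

$$p=\big(-1,\ c(4e_\nu-\mathbf 1)\big).$$

Since $g(x^\nu)\to\infty$, constraint (6) is $p^Td\le-r(1+5c)$. The vector $d^\nu$ lies in the box and satisfies this with equality.

Take the multiplier $\xi=\partial_sf(x^\nu)+\eta$, which tends to $+\infty$. The vector $-(\nabla f+d^\nu+\xi p)$ has zero $s$-component, and its $y$-components have the signs of those of $d^\nu$. It is therefore normal to the box at $d^\nu$. These are the optimality conditions of (1). ∎

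**Remark 1.** Items 5a and 5b of [5, Section 6] assume that $v$ is coercive and $f$ is bounded below, with Lipschitz gradients in 5b. They do not cover the DSM. Theorem 4 shows that 5a does not extend to it, and 5b extends exactly when $\sum\gamma_\nu^2<\infty$.

Sufficiency is Theorem 2(i). For necessity we interpolate as in [12]. On $\mathbb R$, take $f=x^2/2$, $x^\nu=rt_\nu$ and $g(0)=\rho$. Let $g'$ be piecewise linear, equal to $-\gamma_\nu$ at $x^\nu$, to $2\gamma_\nu$ at the midpoint of $[x^\nu,x^{\nu+1}]$, and to $x-\gamma_0$ for $x\le0$. Then $g'$ is Lipschitz and $g(x^{\nu+1})-g(x^\nu)\ge r\gamma_\nu^2/2$. So $g$ is coercive if $\sum\gamma_\nu^2=\infty$. At $x^\nu$, constraint (6) reads $d\ge r$, whence $d(x^\nu)=r$.

### 5.3. Open sets of starting points

The previous proofs select particular starting points. For slowly varying stepsizes, escape can be stable under perturbation of $x^0$.

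**Theorem 5.** *Let $\gamma_{\nu+1}/\gamma_\nu\to1$. There is a regular problem with a linear objective and a convex constraint on which all runs from a nonempty open set escape. One can take*

*(i) $K=\mathbb R^3$, with $g$ definable if the stepsizes are not $\mathcal S$-small;*

*(ii) $K\subset\mathbb R^4$ semialgebraic and $g$ a convex polynomial, if $\gamma_\nu\ge t_\nu^{\alpha-1}$ for some $\alpha\in(0,1)$ and all large $\nu$.*

The proof finds an attracting cycle of the iteration rescaled by its stepsize. Li [10] uses this device to produce convergence of subgradient methods to nonminimizers.

Let $x=(\zeta,y)\in K=K_0\times\mathbb R^2$, where $K_0$ is a closed convex subset of $\mathbb R$ or $\mathbb R^2$. Set

$$u=\frac{y_1-y_2}{\sqrt2},\qquad z=\frac{y_1+y_2}{\sqrt2},\qquad q(y)=u^2+\frac{z^2}3,$$

$$R=\sqrt2\,r,\qquad f=-\frac\beta2\sum_i\zeta_i-\frac{R}{\sqrt3}\,z.$$

**Lemma 6.** *There are a compact set $B\subset(0,\infty)^2$ with nonempty interior and a number $\tau_1>0$, depending only on $r$ and $\beta$, with the following property. Let $g=G(\zeta,q(y))$. Suppose that at $x^\nu$ we have $\partial_qG>0$ and*

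$$(|u|,z)\in\gamma_\nu B,\qquad\gamma_\nu\le(1+\tau_1)\gamma_{\nu+1},\qquad g\ge\rho\|\nabla g\|_1,\qquad\|\nabla_\zeta g\|\le\tau_1|\partial_ug|.$$

*Then $(|u|,z)\in\gamma_{\nu+1}B$ at $x^{\nu+1}$, and $d_\zeta(x^\nu)$ is the projection on $K_0-\zeta^\nu$ of a vector with entries in $[\beta/4,\beta]$.*

*Proof.* The set $B$ will be a small neighborhood of $Q=\frac R2(1,\sqrt3)$. Exchanging $y_1$ and $y_2$, we may assume $u>0$.

In the coordinates $(\zeta,u,z)$ we have $\nabla g/\partial_ug=(\tau,1,\mu)$, where $\|\tau\|\le\tau_1$ and $\mu=z/(3u)$ is close to $1/\sqrt3$. In the original coordinates, the $y$-part of this vector has $\ell_1$-norm $\sqrt2$. Hence $R\le\theta/\partial_ug\le R+r\|\tau\|_1$, and the linearized constraint is

$$\tau^Td_\zeta+d_u+\mu d_z\le-R+O(\tau_1).$$

Drop the box from (1). With multiplier $\xi\ge0$, the solution has $d_u=-\xi$ and $d_z=R/\sqrt3-\xi\mu$, while $d_\zeta$ is the projection of $\frac\beta2\mathbf 1-\xi\tau$ on $K_0-\zeta$. In particular $\|d_\zeta\|\le\beta/\sqrt2+\xi\tau_1$. The choice $\xi=0$ violates the constraint, so the constraint is active. This gives

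$$\xi=\xi_0(\mu)+O(\tau_1),\qquad\xi_0(\mu)=R\,\frac{1+\mu/\sqrt3}{1+\mu^2}.$$

At $\mu=1/\sqrt3$ and $\tau=0$ we get $\xi=R$ and $d_y=(-r,r)$. So the box is inactive when $B$ and $\tau_1$ are small, and the assertion about $d_\zeta$ follows.

In the variables $(U,Z)=(|u|,z)/\gamma_\nu$, the step is $\Phi+O(\tau_1)$, where

$$\Phi(U,Z)=\big(\xi_0(\mu)-U,\ \ Z+R/\sqrt3-\mu\xi_0(\mu)\big),\qquad\mu=\frac Z{3U}.$$

Using $\xi_0'(1/\sqrt3)=-\sqrt3R/4$, we find

$$\Phi(Q)=Q,\qquad D\Phi(Q)=\frac12\begin{pmatrix}-1&-1/\sqrt3\\ \sqrt3&1\end{pmatrix}.$$

This matrix has square zero. In a suitable norm, $\Phi$ therefore maps a small closed ball $B$ about $Q$ into the concentric ball of half the radius. Choose $\tau_1$ so small that the error is less than the remaining half. ∎

*Proof of Theorem 5.* (i) Take $K_0=\mathbb R$ and $\zeta=s$, and use (8) with the present $q$. If $(|u|,z)\in\gamma_\nu B$ and $w(s)\le\gamma_\nu$, then $|\partial_uh|\ge c_B$, where $c_B>0$ depends only on $B$. Choose $\tau=c_B\tau_1$ in (8). For large $\nu$, Lemma 6 applies on

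$$\Omega_\nu=\{s\ge\beta t_\nu/4,\ (|u|,z)\in\gamma_\nu B\}$$

and shows that step $\nu$ maps $\Omega_\nu$ into $\Omega_{\nu+1}$. By Lemma 4, $F_\nu^{-1}(\operatorname{int}\Omega_\nu)$ is nonempty and open.

(ii) Choose an integer $j>0$ with $3/(j+1)<\alpha$, and put $k=j(j+1)$. Define

$$P=q^k+\zeta_1^{2j+2}+\zeta_2^{2j},\qquad\pi=\zeta_1^{2j+4}\zeta_2^{4j-2},\qquad g=P^3+\delta q\pi-1,$$

$$K_0=\{\zeta_2\ge0,\ \zeta_1\le\phi(\zeta_2)\},\qquad\phi(\zeta_2)=\zeta_2^{j/(j+1)}.$$

*Convexity.* We have $q\le P^{1/k}$ and $\frac{2j+4}{2j+2}+\frac{4j-2}{2j}=3-\frac1k$. Hence

$$q\pi\le P^2\min\{\zeta_1^{2j+2},\ \zeta_2^{2j}\}.$$

At a point with $\zeta_1\zeta_2\ne0$, write a direction as $(\zeta_1e_1,\zeta_2e_2,h)$ with $e,h\in\mathbb R^2$, and let primes denote derivatives along it. Then

$$(P^3)''\ge3P^2\big(\zeta_1^{2j+2}e_1^2+\zeta_2^{2j}e_2^2\big)\ge q\pi\|e\|^2.$$

Also $q''=2q(h)$ and $|q'|\le2\sqrt{q\cdot q(h)}$, while $|\pi'|\le C\pi\|e\|$ and $|\pi''|\le C\pi\|e\|^2$. Completing the square gives $(q\pi)''\ge-C'q\pi\|e\|^2$, where $C'$ depends only on $j$. By continuity, $g$ is convex for $\delta=1/C'$. It is coercive and $g(0)=-1$, so the problem is regular.

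*Invariant sets.* Let

$$\Omega_\nu=\big\{\zeta_2\ge\beta t_\nu/4,\ \ \tfrac12\phi(\zeta_2)\le\zeta_1\le\phi(\zeta_2),\ \ (|u|,z)\in\gamma_\nu B\big\}.$$

Write $\zeta_2=T^{j+1}$. For large $\nu$, uniformly on $\Omega_\nu$,

$$g\asymp T^{6k},\qquad\|\nabla_\zeta g\|=O(T^{6k-j}),\qquad|\partial_ug|\asymp\|\nabla_yg\|\asymp\gamma_\nu T^{6k-2}.$$

Thus $g\ge\rho\|\nabla g\|_1$, and

$$\|\nabla_\zeta g\|/|\partial_ug|=O(T^{2-j}/\gamma_\nu)=O\big(t_\nu^{3/(j+1)-\alpha}\big)\to0.$$

So Lemma 6 applies. Since $(0,1)$ is a recession direction of $K_0$, projection on $K_0-\zeta$ does not decrease the second coordinate. Hence $\zeta_2$ grows by at least $\beta\gamma_\nu/4$.

If $\phi(\zeta_2)-\zeta_1\ge\beta$, the projection is inactive. Then $\zeta_1$ grows by at least $\beta\gamma_\nu/4$, while $\phi(\zeta_2)$ grows by $o(\gamma_\nu)$. Otherwise the new gap $\phi(\zeta_2)-\zeta_1$ is at most $3\beta\le\frac12\phi(\zeta_2)$. The iterates remain in $K$, so in both cases $\Omega_\nu$ is mapped into $\Omega_{\nu+1}$.

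The interior of $\Omega_\nu$ contains points arbitrarily far from the boundary of $K$. By Lemma 4, its preimage is nonempty and relatively open in $K$. It therefore contains a nonempty open set. ∎

## 6. Stepsize Thresholds and Iteration Complexity

**Theorem 6.** *For stepsizes satisfying (2) and any o-minimal structure $\mathcal S$, the following are equivalent:*

*(a) the stepsizes are $\mathcal S$-small;*

*(b) every run on every definable problem with coercive violation is bounded;*

*(c) the conclusion of Theorem 1(ii) holds for every run on every definable problem;*

*(d) every run on every regular convex definable problem on $\mathbb R^2$ with a linear objective is bounded.*

*For the semialgebraic structure, "convex definable" in (d) may be replaced by "polynomial".*

*Proof.* By Theorem 1, (a) implies the other statements. If (a) fails, Theorem 3 and Lemma 1 refute (b), (d) and the polynomial variant.

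To refute (c), consider the escaping run for (8) and take $u=-\rho x/\|x\|$. For large $\|x\|$, convexity and $g(0)<0$ give $g+\nabla g^Tu\le v-\rho v/\|x\|$. Also $\nabla f^Tu\le A\rho$. Since $g$ grows quadratically, both $v(x^\nu)$ and $\chi(x^\nu)$ tend to $+\infty$. ∎

Rate estimates for the DSM under the eMFCQ appear in [6]. The next result shows that no fixed stepsize sequence achieves a polynomial rate from every starting point, even if the exponent may depend on the problem.

**Corollary 1.** *For every sequence (2), there is a run on a regular convex semialgebraic problem for which $\min_{j\le\nu}\chi(x^j)$ is not $O(\nu^{-\epsilon})$ for any $\epsilon>0$.*

*Proof.* If $\liminf\log t_\nu/\log\nu>0$, the run in the last proof has $\inf_\nu\chi(x^\nu)>0$.

Otherwise take $f=x^4/4$ and $g=x^2-1$ on $\mathbb R$, with $x^0>0$ small. Then $x^{\nu+1}=x^\nu-\gamma_\nu(x^\nu)^3$, so $(x^\nu)^{-2}\le(x^0)^{-2}+4t_\nu$. Since $\chi(x^j)=\rho(x^j)^3$, the minimum is at least a constant times $t_\nu^{-3/2}$. This is $\nu^{-o(1)}$ along a subsequence. ∎

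Table 1 gives the exact ranges for $\gamma_\nu=\gamma_0(\nu+1)^{-a}$ with $0<a\le1$. These stepsizes meet the standing hypotheses of Theorems 4 and 5. No entry depends on $\gamma_0$, $\lambda$, $\rho$ or $\beta$.

**Table 1.** Exponents for which a coercive violation implies that every run is bounded.

| Class of problems | Exact range | Sufficiency | Necessity |
|---|---|---|---|
| Convex polynomial constraints | $a\ge1/2$ | Theorem 2(ii) | Theorem 5(ii) |
| Lipschitz $\nabla g$ | $a>1/2$ | Theorem 2(i) | Theorem 3(ii) |
| Polynomial data, $K=\mathbb R^n$ | $a=1$ | Theorem 1 | Theorem 3(iii) |
| Semialgebraic data, convex or not | $a=1$ | Theorem 1 | Theorems 3(i), 5(i) |
| Convex semialgebraic data, strongly convex quadratic $f$ | $a=1$ | Theorem 1 | Theorem 4 |
| Convex data definable in $\mathbb R_{\exp}$ | none | n/a | Theorems 3(i), 4, 5(i) |

**Remark 2.** These results are consistent with item 4 of [5, Section 6]. For a fixed regular problem and a fixed starting point, a small enough multiple of any stepsize sequence gives a bounded run. Our examples show that this smallness requirement cannot be replaced by $\gamma_\nu\to0$.

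Three cases are not settled here. We have not treated nonmonotone stepsizes. For convex polynomials, Theorems 2(ii) and 5(ii) match on power laws but not on all sequences (2). Finally, Theorem 4 gives one escaping run, and we do not know whether an open set can escape when the objective is strongly convex.
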